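# A Short Proof of Non-asymptotic Upper Bounds for Deletion Correcting Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulkarni and Kiyavash proved that a $q$-ary single-deletion correcting code of length $n$, where $q,n\ge2$, has at most $\frac{q^n-q}{(q-1)(n-1)}$ codewords. A one-paragraph proof is given here. It uses no linear program, no enumeration of strings by runs and no binomial identity. The numerator is the number of nonconstant strings, and the denominator is the number of ways to insert a nonzero entry into a list of differences.

With one more elementary lemma, the same argument shows that a code correcting $s$ deletions, $1\le s<n$, has at most $q^n\big/\big((q-1)^s\binom{n-1}{s}\big)$ codewords. A slightly sharper form of this bound implies the multiple-deletion bounds of Kulkarni and Kiyavash. For a fraction $0<\tau\le 1-1/q$ of deletions it bounds the asymptotic rate by $1-h_q(\tau)$, where $h_q$ is the $q$-ary entropy function, even under list decoding with subexponential lists.

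## I. Introduction

A *deletion channel* removes $s$ symbols from a string of length $n$ and delivers the rest in order, without saying where the removals took place. An *$s$-deletion correcting code* is a set of inputs in which every possible output has a single source. We write $\mathcal C^*_{q,s,n}$ for a largest such code over an alphabet of size $q\ge2$.

Take first $s=1$. The number of outputs of a string equals its number of runs, which varies from $1$ to $n$. The usual sphere-packing argument therefore has no common volume to divide by. Kulkarni and Kiyavash [1, Theorem 3.1] overcame this and proved

$$|\mathcal C^*_{q,1,n}|\le\frac{q^n-q}{(q-1)(n-1)},\qquad n\ge 2. \tag{1}$$

They give each output $x$ the weight $1/r(x)$, where $r(x)$ is its number of runs, and check that the weights are feasible for a dual linear program. They then count the strings with each number of runs and evaluate the resulting binomial sum.

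Our proof of (1) involves no calculation. We delete a symbol from a random codeword, and then restore the length by inserting a nonzero entry into its list of consecutive differences. If the result has $k$ nonzero differences, it can arise in at most $k$ ways. The codeword behind each way has at least $k$ runs to delete from. The two factors of $k$ cancel, and (1) remains.

The cancellation persists for more deletions, provided that they are chosen with the right distribution. For $1\le s<n$ we obtain

$$|\mathcal C^*_{q,s,n}|\le B_{q,s,n}:=\frac{q^n-q\sum_{k=0}^{s-1}\binom{n-1}{k}(q-1)^k}{(q-1)^s\binom{n-1}{s}}. \tag{2}$$

The expression $B_{q,s,n}$ occurs in [1, Lemma 4.2], but as a *lower* estimate for the upper bounds proved there. Showing that it is itself an upper bound on code size recovers those bounds at once. It also gives their asymptotic consequences for codes with no tail estimate or optimization.

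### A. Related work

Levenshtein [2] proved the first asymptotic bounds for binary codes, and Tenengolts [3] treated one deletion over larger alphabets. Sloane [4] surveys the single-deletion problem.

The shortest earlier proof of (1) that we know is the one in [1]. Fazeli, Vardy and Yaakobi [5] and Cullina and Kiyavash [6] developed its method in general. By longer computations, they also improved (1) for binary codes of sufficient length.

For several deletions, [1, Theorem 4.1] bounds the code size by a sum over all outputs, using a monotonicity lemma of Hirschberg and Régnier [7]. Making that sum explicit takes a lower bound of Liron and Langberg [8] on the number of subsequences. We use neither result. Yasunaga [9] later bounded the rate by $(1-h_q(\tau))/(1-\tau)$ for $\tau<1-1/q$. For binary list decoding and $\tau<1/2$, Haeupler, Shahrasbi and Sudan [10] showed that rates below $1-h_2(\tau)$ are achievable. Con, Doron and Ribeiro [11] matched this up to $o(\tau)$ as $\tau\to0$, leaving the exact capacity open.

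Several of our ingredients are borrowed. The use of run monotonicity to cancel the number of outputs is the idea of [1]. The list of differences is the standard *derivative* of a string (see [4]), and the greedy embedding of a subsequence is also standard. Our use of a random ordering is in the manner of Lubell's proof of Sperner's theorem [12]. What we add is the insertion step that replaces the summation, and the deletion procedure of Lemma 4.1.

### B. Organization

Section II fixes notation. Section III proves (1) and needs nothing from the later sections. Section IV proves (2) and bounds the rate. Section V treats constrained sources, Section VI gives numerical values, and Section VII concludes.

## II. Preliminaries

The alphabet is $\mathbb Z_q$, the integers modulo $q\ge2$. A *run* of a string is a maximal block of equal consecutive symbols, and $r(x)$ is the number of runs of $x$. The set of strings obtained from $x$ by deleting $s$ symbols is $D_s(x)$. Thus $C\subseteq\mathbb Z_q^n$ corrects $s$ deletions when the sets $D_s(c)$, $c\in C$, are pairwise disjoint. All codes are assumed nonempty.

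**Definition 2.1.** The *difference list* of $x=x_1\dots x_m$ is $(x_2-x_1,\dots,x_m-x_{m-1})$. Its nonzero entries are the *jumps* of $x$. To *insert a jump* is to insert a nonzero entry into this list, leaving $x_1$ unchanged.

A nonempty string is determined by its first symbol and its difference list, and it has $r(x)-1$ jumps. For example, with $q=3$ the string $2011$ has the list $(1,1,0)$. Inserting the jump $2$ in the last place gives $(1,1,0,2)$, which describes $20110$.

**Lemma 2.1.** *Deleting a symbol does not increase the number of runs. Deletions from different runs give different strings.*

*Proof.* A deletion either shortens a run or removes it, possibly merging its neighbors. If deleting $c_i$ and deleting $c_j$ give the same string, with $i<j$, then comparing symbols gives $c_i=c_{i+1}=\dots=c_j$. ∎

## III. The upper bound for single-deletion correcting codes

**Theorem 3.1.** *Let $q,n\ge2$. Every single-deletion correcting code $C\subseteq\mathbb Z_q^n$ satisfies*

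$$|C|\le\frac{q^n-q}{(q-1)(n-1)}.$$

*Proof.* Make three uniformly random choices. Choose a codeword $c$. Choose one of its runs and delete a symbol from it, obtaining $x$. Insert a jump into $x$ in one of the $(q-1)(n-1)$ possible ways. The result is a nonconstant string $z$ of length $n$. Suppose a given $z$ has $k$ jumps. It arises from at most $k$ sequences of choices, because naming the inserted jump determines $x$, hence $c$, hence the chosen run. In each of them $r(c)\ge r(x)=k$. Therefore

$$\Pr[z]\le k\cdot\frac1{|C|}\cdot\frac1k\cdot\frac1{(q-1)(n-1)}=\frac1{|C|(q-1)(n-1)}.$$

These probabilities add up to $1$ over the $q^n-q$ nonconstant strings, which gives the bound. ∎

## IV. Upper bounds for multiple deletions and the asymptotic rate

Inserting $s$ jumps into $x$ gives a string with $r(x)+s-1$ jumps, any $s$ of which could be the inserted ones. To repeat the cancellation above, we need a way of deleting that produces $x$ with probability at most $\binom{r(x)+s-1}{s}^{-1}$.

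**Lemma 4.1.** *Let $1\le s<n$ and $c\in\mathbb Z_q^n$. There is a random string $X\in D_s(c)$ such that*

$$\Pr[X=x]\le\binom{r(x)+s-1}{s}^{-1}\qquad\text{for all }x\in D_s(c).$$

*Proof.* Suppose some positions of $c$ carry marks. *Keep* a position if it holds the same symbol as the nearest marked position at or to the left of it. *Delete* all other positions, including those to the left of every mark. A *head* is a kept position that begins a run of the kept string. We make three observations.

(a) Marked positions are kept, and heads are marked. Indeed, an unmarked kept position continues the run containing its nearest mark.

(b) The kept string determines the kept positions. Indeed, each kept position is the last occurrence of its symbol before the next kept position, or before the end of $c$. So these positions can be recovered from right to left.

(c) To *advance* a mark at position $t$, move it to the next occurrence of $c_t$ if there is one before the next mark, and erase it otherwise. Then $t$ is the only position that can change from kept to deleted. Indeed, the other positions affected lie between $t$ and the nearest mark to its right after the move (or the end of $c$), and they were already deleted.

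Now mark every position, and put the positions in a uniformly random order. Take the marks in this order, advancing each repeatedly until it is erased. The number of deleted positions goes from $0$ to $n$, and by (c) it rises by at most one at each step. Stop when it first equals $s$, and let $X$ be the kept string.

Let $i$ be the original position of the mark advanced last. In the last step this mark left a position $t$, and $t$ became deleted. Since $c_i=c_t$ and no mark now lies in $[i,t]$, position $i$ is deleted too. The other deleted positions are unmarked, so they precede $i$ in the random order. The heads are marked, so they follow $i$ in that order, except possibly a head carrying the moving mark. Such a head is the first head to the right of $i$, because the moving mark has passed no other mark.

Fix a possible value $x$ of $X$, with $r$ runs. By (b), $x$ determines its $s$ deleted positions and its $r$ heads. For each deleted position $i$, form a set $H_i$ of $r-1$ heads by omitting the first head to the right of $i$, or the last head if there is none. We have shown that if $X=x$, then some deleted position $i$ comes after the other $s-1$ deleted positions and before all of $H_i$ in the random order. Hence

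$$\Pr[X=x]\le s\cdot\frac{(s-1)!\,(r-1)!}{(r+s-1)!}=\binom{r+s-1}{s}^{-1}.\qquad ∎$$

Call $C\subseteq\mathbb Z_q^n$ *$(s,L)$-list decodable* if each string of length $n-s$ is a subsequence of at most $L$ codewords. The case $L=1$ is that of an $s$-deletion correcting code.

**Theorem 4.1.** *Let $q\ge2$ and $1\le s<n$. Every $(s,L)$-list decodable code $C\subseteq\mathbb Z_q^n$ satisfies*

$$|C|\le L\,B_{q,s,n}\le\frac{L\,q^n}{(q-1)^s\binom{n-1}{s}}.$$

*Proof.* Choose a codeword uniformly, and delete $s$ symbols as in Lemma 4.1 to obtain $x$. Insert $s$ jumps into $x$, choosing uniformly among the $V=(q-1)^s\binom{n-1}{s}$ ways to assign their values and their places in the final list. The result $z$ has length $n$ and at least $s$ jumps.

Suppose a given $z$ has $k$ jumps. Naming the $s$ inserted jumps determines $x$, which has $r(x)+s-1=k$ and comes from at most $L$ codewords. Therefore

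$$\Pr[z]\le\binom ks\cdot\frac L{|C|}\cdot\binom ks^{-1}\cdot\frac1V=\frac{L}{|C|\,V}.$$

Sum over the strings of length $n$ with at least $s$ jumps. Their number is the numerator in (2). ∎

The general bound of [1, Theorem 4.1] follows. We read $1/0$ as $\infty$.

**Corollary 4.2.** *For $q\ge2$ and $1\le s<n$,*

$$|\mathcal C^*_{q,s,n}|\le B_{q,s,n}=\sum_{x\in\mathbb Z_q^{n-s}}\binom{r(x)+s-1}{s}^{-1}\le\sum_{x\in\mathbb Z_q^{n-s}}\frac1{|D_s(x)|}.$$

*Proof.* Give each of the $V$ insertions into $x$ the weight $\binom{r(x)+s-1}{s}^{-1}$. Every $z$ with $k\ge s$ jumps arises from exactly $\binom ks$ insertions, so it receives total weight $1$. This proves the equality.

A member of $D_s(x)$ is determined by how many symbols are deleted from each run of $x$. This gives Levenshtein's inequality [2]

$$|D_s(x)|\le\binom{r(x)+s-1}{s}, \tag{3}$$

and the last inequality follows. ∎

For $n>2s$, the explicit bound $U_{q,s,n}$ of [1, Corollary 4.2] is an upper estimate of the last sum, so $B_{q,s,n}\le U_{q,s,n}$. For fixed $q$ and $s$, Theorem 4.1 also gives directly the asymptotic bound of [1, Theorem 4.3]:

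$$|\mathcal C^*_{q,s,n}|\le(1+o(1))\frac{s!\,q^n}{(q-1)^sn^s}.$$

### A. The asymptotic rate

Let $h_q(\tau)=\tau\log_q(q-1)-\tau\log_q\tau-(1-\tau)\log_q(1-\tau)$.

**Theorem 4.3.** *Fix $q\ge2$ and $0<\tau\le1-1/q$. If $C_n\subseteq\mathbb Z_q^n$ is $(\lfloor\tau n\rfloor,L_n)$-list decodable and $L_n=q^{o(n)}$, then*

$$\limsup_{n\to\infty}\frac1n\log_q|C_n|\le1-h_q(\tau).$$

*Proof.* For $s=\lfloor\tau n\rfloor$, Stirling's formula gives $(q-1)^s\binom{n-1}{s}=q^{nh_q(\tau)+o(n)}$. Apply Theorem 4.1. ∎

The bound decreases to $0$ at $\tau=1-1/q$, and it removes the factor $1/(1-\tau)$ from the bound of [9]. For binary list decoding it is exact. Here *capacity* means the supremum of the rates achievable with list size polynomial in $n$.

**Corollary 4.4.** *For $0<\tau<1/2$, the capacity of list decoding binary codes from a fraction $\tau$ of deletions is $1-h_2(\tau)$.*

*Proof.* Theorem 4.3 gives the upper bound. By [10, Theorem 1.6], for every $R<1-h_2(\tau)$ and all large $n$ there are binary codes of rate at least $R$ that are $(\lfloor\tau n\rfloor,L)$-list decodable, with $L$ independent of $n$. ∎

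## V. Codes drawn from a constrained source

Suppose the codewords must lie in a set $S\subseteq\mathbb Z_q^n$, and write $D_s(S)=\bigcup_{c\in S}D_s(c)$. Lemma 4.1 concerns one codeword at a time, so it also gives the upper bound of [1, Theorem 5.1] in a stronger form.

**Theorem 5.1.** *Let $1\le s<n$. Every $s$-deletion correcting code $C\subseteq S$ satisfies*

$$|C|\le\sum_{x\in D_s(S)}\binom{r(x)+s-1}{s}^{-1}\le\sum_{x\in D_s(S)}\frac1{|D_s(x)|}.$$

*Proof.* By Lemma 4.1, the terms of the first sum with $x\in D_s(c)$ add up to at least $1$ for each $c\in C$. The sets $D_s(c)$ are disjoint, which gives the first inequality. The second is (3). ∎

## VI. Numerical comparison

The table shows upper bounds, rounded down, on binary codes of length $20$. The two middle columns are taken from [9, Table 1].

| $s$ | $U_{2,s,20}$ of [1] | Better of the two bounds in [9] | $B_{2,s,20}$ |
|---|---|---|---|
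| 1 | 55206 | 95325 | 55188 |
| 4 | 2535 | 1295 | 269 |
| 9 | 1059 | 28 | 7 |

For $s=1$ the last column is just (1). The gain for larger $s$ reflects the direction of (3). The method of [1] needs a lower bound on $|D_s(x)|$, whereas Lemma 4.1 lets us put this upper bound in its place.

## VII. Discussion

The bound (2) is not the best known in every range. For binary codes with one deletion, the bounds of [5] and [6] are smaller once $n$ is large enough. For fixed $s>q$, Cullina and Kiyavash [13] obtain a better asymptotic constant by mixing insertions with deletions. For unique decoding of binary codes, a recent preprint of Hamai [14] shows that the rate is already zero at $\tau=\sqrt2-1$. Corollary 4.4 shows that no argument which also applies to lists of arbitrary constant size can reach that conclusion.

In summary, the bound of Kulkarni and Kiyavash follows from deleting a symbol and inserting a jump. Deleting $s$ symbols by Lemma 4.1 and inserting $s$ jumps gives an explicit bound for every $1\le s<n$.
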